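# Extreme Points and Rays of a Submodular Subdifferential from One Chain of Tight Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fujishige determined the extreme points and extreme rays of every subdifferential of a real-valued submodular function on the ideals of a finite partially ordered set. We derive both descriptions, in their full generality, from one elementary lemma on a chain of tight sets. Applied to the given function, the lemma finds the extreme points. Applied to the zero function, it finds the extreme rays. The proof works directly from the definitions and uses no theorem on network flows, linear programming duality or base polyhedra.

**Keywords:** Submodular functions, subdifferentials, tight sets, linear extensions, extreme points, extreme rays.

## 1. Introduction

The main result of Fujishige [4, Theorems 3.1 and 3.2] describes the subdifferential $\partial f(A)$ of a submodular function $f$ on the ideals of a finite partially ordered set. Its extreme points come from the maximal chains through $A$, and its extreme rays come from the Hasse diagram. The two parts have separate proofs in [4]. The first is reduced, by a product decomposition and the dual supermodular function, to the extreme point theorem for base polyhedra [6]. The second rests on the feasibility theorem for network flows.

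Other routes are available. One can combine the optimality of the greedy algorithm [3], [6] with a separation theorem, or obtain the rays by polarity from the facets of the order polytope [9]. For the related recession cone of a base polyhedron, Aguiar and Ardila [1, Proposition 15.1] decompose an arbitrary vector by induction; see also Grabisch [7, Section 4.1]. The closest precedent for our approach is Fujishige's observation [5, Section 3.3] that both the extreme point theorem and the extreme ray theorem for base polyhedra follow from the theory of their faces. That theory involves sublattices, their associated partitions and a dimension formula.

We replace these tools by Lemma 2.1 below. It provides a maximal chain in which each non-tight member gives a direction along which a given subgradient can be moved both ways. This direction involves two *consecutive* elements of a linear extension, so the covering pairs appear without decomposing any vector or computing any dimension. No reduction to $A=\emptyset$ or $A=E$ is needed, and the three types of rays in [4] are treated together.

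The elementary ingredients are classical. Uncrossing tight sets and checking that a chain gives a feasible vector go back to Edmonds [3] and Shapley [8]. Exchanges between elements that no tight set separates are standard in polymatroid theory (cf. [2], [5]). The device of adjoining a least and a greatest element is taken from [9]. Our contribution is the form of the lemma and the resulting joint proof, which invokes none of the cited results.

## 2. Definitions and Preliminaries

Let $\mathcal P=(E,\preceq)$ be a partially ordered set with $n$ elements, and let $\mathcal D$ be its family of ideals, that is, of downward closed subsets. Let $f:\mathcal D\to\mathbb R$ be submodular:

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\in\mathcal D).$$

Fix $A\in\mathcal D$. For $x\in\mathbb R^E$ write $x(X)=\sum_{e\in X}x(e)$, and define the *slack*

$$\sigma_x(X)=f(X)-f(A)-x(X)+x(A)\qquad(X\in\mathcal D). \tag{2.1}$$

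This function is submodular, and $\sigma_x(A)=0$. An ideal $X$ is *tight* for $x$ if $\sigma_x(X)=0$. The subdifferential at $A$ and its recession cone are

$$\begin{aligned}
\partial f(A)&=\{x\mid \sigma_x(X)\ge0\ \text{ for all }X\in\mathcal D\},\\
C(A)&=\{x\mid x(A)-x(X)\ge0\ \text{ for all }X\in\mathcal D\}.
\end{aligned} \tag{2.2}$$

Thus $C(A)$ is the subdifferential of the zero function at $A$.

A point $x\in\partial f(A)$ is *extreme* if $x\pm y\in\partial f(A)$ implies $y=0$. A nonzero vector $x\in C(A)$ is *extreme* if $x=y+z$ with $y,z\in C(A)$ implies that $y$ is a nonnegative multiple of $x$. The *extreme rays* of $\partial f(A)$ are the rays spanned by these vectors.

Adjoin to $\mathcal P$ a new least element $\bot$ and a new greatest element $\top$, and call the result $\hat{\mathcal P}$. In questions of membership, every $X\in\mathcal D$ is regarded as containing $\bot$ and not containing $\top$. We say that $X$ *separates* two elements if it contains exactly one of them. We say that $u$ *covers* $v$ if $v\prec u$ and no element lies strictly between them.

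Let $\chi_e$ be the unit vector of $e\in E$, and put $\chi_\bot=\chi_\top=0$. Write $[w\in X]$ for the indicator of membership. For every element $w$ of $\hat{\mathcal P}$ we have $\chi_w(A)-\chi_w(X)=[w\in A]-[w\in X]$. Hence, if $u\ne v$ are not separated by $A$, the vector $d=\chi_u-\chi_v$ is nonzero and satisfies

$$d(A)-d(X)=[v\in X]-[u\in X]\qquad(X\in\mathcal D). \tag{2.3}$$

If $X\subsetneq Y$ are ideals, adding a minimal element of $Y-X$ to $X$ gives an ideal. Therefore the maximal chains of $\mathcal D$ are exactly the chains

$$\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_n=E,\qquad S_i=\{e_1,\dots,e_i\}, \tag{2.4}$$

where $\bot=e_0,e_1,\dots,e_n,e_{n+1}=\top$ is a linear extension of $\hat{\mathcal P}$. Such a chain has two immediate properties.

**(a)** For $0\le i\le n$, its only member separating $e_i$ and $e_{i+1}$ is $S_i$.

**(b)** If $y\in\mathbb R^E$ and $y(S_0)=y(S_1)=\dots=y(S_n)$, then $y=0$.

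**Lemma 2.1:** For every $x\in\partial f(A)$ there is a maximal chain (2.4) through $A$ with the following property. Whenever $S_i$ is not tight for $x$, the elements $e_i,e_{i+1}$ are not separated by $A$, and

$$x\pm\varepsilon(\chi_{e_{i+1}}-\chi_{e_i})\in\partial f(A)\quad\text{for some }\varepsilon>0. \tag{2.5}$$

(Proof) Since $\sigma_x$ is nonnegative and submodular, unions and intersections of tight sets are tight. Choose an inclusion-maximal chain $\mathcal T$ of tight sets with $A\in\mathcal T$, and extend it to a maximal chain (2.4) of $\mathcal D$.

Suppose that $S_i$ is not tight but some tight set $Z$ separates $e_i$ and $e_{i+1}$. Let $X$ be the last member of $\mathcal T$ below $S_i$, or $\emptyset$ if there is none. Let $Y$ be the first member of $\mathcal T$ above $S_i$, or $E$ if there is none. Then

$$W=X\cup(Z\cap Y)$$

is tight, because each of the two operations either involves a tight set or changes nothing. Since $X\subseteq W\subseteq Y$, maximality gives $W\in\mathcal T$. Moreover, $W$ agrees with $Z$ on $(Y-X)\cup\{\bot,\top\}$, which contains $e_i$ and $e_{i+1}$. So $W$ separates these two elements, and (a) gives $W=S_i$, a contradiction.

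Thus no tight set, and in particular not $A$, separates $e_i$ and $e_{i+1}$. By (2.3), the perturbations in (2.5) leave every zero slack unchanged. The finitely many positive slacks remain positive for small $\varepsilon$. Q.E.D.

## 3. Extreme Points and Extreme Rays

We first apply the lemma to $f$ itself.

**Theorem 3.1** (Fujishige [4]): For each $A\in\mathcal D$, the extreme points of $\partial f(A)$ are exactly the vectors $x$ given by

$$x(e_i)=f(S_i)-f(S_{i-1})\qquad(i=1,\dots,n), \tag{3.1}$$

where (2.4) ranges over the maximal chains of $\mathcal D$ through $A$.

(Proof) Equation (3.1) says that $\sigma_x$ is constant on the chain. As $\sigma_x(A)=0$, this means that every $S_i$ is tight.

If $x$ is extreme, then (2.5) is impossible, so every member of the chain in Lemma 2.1 is tight.

Conversely, suppose that every $S_i$ is tight for $x$. Let $X$ be a minimizer of $\sigma_x$ of largest cardinality. If $X\ne E$, take the first $i\ge1$ with $e_i\notin X$. Then $X\cap S_i=S_{i-1}$, so

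$$\sigma_x(X\cup S_i)\le\sigma_x(X)+\sigma_x(S_i)-\sigma_x(S_{i-1})=\sigma_x(X),$$

contrary to the choice of $X$. Hence $\min\sigma_x=\sigma_x(E)=0$, that is, $x\in\partial f(A)$. If $x\pm y\in\partial f(A)$, tightness forces $y(S_i)=y(A)$ for all $i$, and $y=0$ by (b). Q.E.D.

For the rays, put

$$ER(A)=\{\chi_u-\chi_v\mid u\text{ covers }v\text{ in }\hat{\mathcal P},\ A\text{ does not separate }u\text{ and }v\}. \tag{3.2}$$

This is the set defined in [4, (3.12)]. Indeed, its members are:

- $-\chi_p$ for each maximal element $p$ of $\mathcal P$ outside $A$ (the case $u=\top$);
- $\chi_p$ for each minimal element $p$ of $\mathcal P$ inside $A$ (the case $v=\bot$);
- $\chi_u-\chi_v$ for each covering pair $v\prec u$ of $\mathcal P$, except those with $v\in A$ and $u\notin A$.

Distinct members span distinct rays, since their entries are $0$ or $\pm1$.

**Theorem 3.2** (Fujishige [4]): For each $A\in\mathcal D$, the extreme rays of $\partial f(A)$, that is, of $C(A)$, are exactly the rays spanned by the members of $ER(A)$.

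(Proof) Since $C(A)$ does not depend on $f$, take $f=0$. Then $\partial f(A)=C(A)$, and $\sigma_x(X)=x(A)-x(X)$ is linear in $x$.

Let $x$ be an extreme vector, and take the chain of Lemma 2.1. Since $x\neq0$, some $S_i$ is not tight, by (b). Put $v=e_i$, $u=e_{i+1}$ and $d=\chi_u-\chi_v$. By the lemma, $A$ does not separate $u$ and $v$, and

$$x=\tfrac12(x+\varepsilon d)+\tfrac12(x-\varepsilon d)$$

is a decomposition in $C(A)$. So $d$ is a multiple of $x$. It is a positive multiple, because $\sigma_x(S_i)>0$ and, by (2.3), $\sigma_d(S_i)=1$.

In particular $d\in C(A)$, so (2.3) shows that every ideal containing $u$ contains $v$. Hence $v\prec u$: this is automatic if $v=\bot$ or $u=\top$, and otherwise we use the ideal $\{e\in E\mid e\preceq u\}$. Since $v$ and $u$ are consecutive in a linear extension, $u$ covers $v$. Thus $d\in ER(A)$.

Conversely, let $d=\chi_u-\chi_v$ be as in (3.2). By (2.3), $\sigma_d(X)$ is $1$ if $X$ separates $u$ and $v$, and $0$ otherwise. So $d\in C(A)$. Since $u$ covers $v$, some linear extension of $\hat{\mathcal P}$ has $v=e_i$ and $u=e_{i+1}$: list first the elements strictly below $u$ other than $v$, then $v$, then $u$, then the rest. By (a), $\sigma_d$ vanishes on the corresponding chain except at $S_i$, where it is $1$.

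Now let $d=y+z$ with $y,z\in C(A)$. Then $0\le\sigma_y\le\sigma_d$. With $\lambda=\sigma_y(S_i)\ge0$, the slack of $y-\lambda d$ therefore vanishes on the whole chain. By (b), $y=\lambda d$, so $d$ is extreme. Q.E.D.

**Remark 3.1:** By (b), $C(A)$ contains no line. A nonempty polyhedron containing no line is the sum of the convex hull of its extreme points and the cone generated by its extreme rays. This general fact, which was not used above, turns the two theorems into the representation of [4]:

$$\partial f(A)=\operatorname{conv}\{\text{the vectors (3.1)}\}+\operatorname{cone}ER(A).$$

**Remark 3.2:** Tomizawa's theorem [4, Theorem 3.3] follows as it does in [4]. The cone $\{x\in C(\emptyset)\mid x(E)=0\}$ is a face of $C(\emptyset)$. Its extreme rays are therefore spanned by the members of $ER(\emptyset)$ with coordinate sum zero, namely the vectors $\chi_u-\chi_v$ for which $u$ covers $v$ in $\mathcal P$.
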